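# A Fenchel-Young remainder for several marginals and cube-root stability of multi-marginal optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract**

By Carlier's remainder in the Fenchel-Young inequality, a two-marginal plan which is $\varepsilon$-optimal for the quadratic cost lies within $O(\sqrt\varepsilon)$ of a plan which is exactly optimal for its own marginals. For the $N$-marginal barycenter cost on a separable Hilbert space, we show that this holds if and only if $N=2$ or the dimension is one or infinite. In all other cases the distance can exceed a constant times $\varepsilon^{2/5}$, and the multi-marginal Minty theorem is false. We prove a substitute with rate $\varepsilon^{1/3}$ for arbitrary marginals with finite second moments. If $\varepsilon$-optimality is certified by potentials with $M$-Lipschitz gradients ($M=N$ is always possible), the constant depends only on $M$ and on the cost of the plan. The exponent $1/3$ is the largest for which such a bound, independent of $N$, holds in every finite dimension. For fixed $N\ge3$ and fixed finite dimension at least two, we only locate the best exponent in $[1/3,2/5]$.

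**Keywords:** quantitative Fenchel-Young inequality, multi-marginal optimal transport, Wasserstein barycenters, Minty's theorem, Brøndsted-Rockafellar theorem.

## 1 A quantitative Fenchel-Young inequality for $N$ marginals

Let $(E,\cdot)$ be a separable Hilbert space and $q:=\frac12|\cdot|^2$. For a convex function $f$, set $F_f(z,p):=f(z)+f^*(p)-z\cdot p$. Carlier [5] (see also [3]) deduced from Minty's theorem [12] that
$$F_f(z,p)\ge \lambda^{-1}\,|z-(\mathrm{id}+\lambda\partial f)^{-1}(z+\lambda p)|^2,\qquad\lambda>0 .$$
So a pair with gap $\varepsilon$ is $O(\sqrt\varepsilon)$-close to a pair with no gap. We look for the counterpart of this fact for $N\geq2$ variables. Unless otherwise stated, $E=\mathbb R^d$.

For $x=(x_1,\dots,x_N)\in E^N$, write
$$\bar x:=\frac1N\sum_i x_i,\qquad \|x\|^2:=\frac1N\sum_i|x_i|^2 .$$
We identify $\bar x$ with the constant tuple, and use a bar for averages of functions as well. A tuple $u=(u_1,\dots,u_N)$ of convex functions from $E$ to $\mathbb R$ is *admissible* if $w_u:=q-\bar u\ge0$. For $M\ge1$, it is *$M$-regular* if every $\nabla u_i$ is $M$-Lipschitz. We write $\nabla u(z):=(\nabla u_i(z))_i\in E^N$.

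The *gap* of an admissible tuple is
$$G_u(x):=\frac1N\sum_i u_i^*(x_i)-q(\bar x).$$
Expanding the definitions gives, for every $z\in E$,
$$G_u(x)+q(\bar x-z)=w_u(z)+\frac1N\sum_iF_{u_i}(z,x_i).\tag{1.1}$$
With $z=\bar x$, this is the $N$-marginal Fenchel-Young inequality $G_u\ge0$. Equality holds on the closed *contact set*
$$\Gamma_u:=\{x:\ w_u(\bar x)=0,\ x_i\in\partial u_i(\bar x)\text{ for all }i\}.$$
If $u$ is $M$-regular, each $u_i^*$ is $1/M$-strongly convex, so (1.1) yields
$$G_u(x)\ge w_u(\bar x)+\frac1{2M}\|x-\nabla u(\bar x)\|^2.\tag{1.2}$$
Points with a small gap are therefore close to a Lipschitz graph, in the spirit of Li and Nochetto [10], Pass [14], and Nenna and Pegon [13]. The difficulty is that this graph lies in $\Gamma_u$ only where $w_u$ vanishes.

Regularity can always be obtained by successive conjugations. The one-dimensional statement below is essentially due to Lim [11].

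**Lemma 1.1.** *For every admissible $u$, there is an admissible $N$-regular $v$ with $G_v\le G_u$. If $N=2$ or $d=1$, then moreover $w_v=0$.*

*Proof.* For $i=1,\dots,N$ in turn, replace the $i$-th function by $v_i:=(Nq-f)^{**}$, where $f$ is the sum of the other current functions. This preserves admissibility and increases the $i$-th function. Since
$$(Nq-f)^*(p)=\sup_y\{q(p+y)/N-f^*(y)\}$$
is $1/N$-strongly convex, $\nabla v_i$ is $N$-Lipschitz. If $N=2$, then $2q-v_1$ is convex, hence equal to $v_2$.

Let $d=1$, and suppose that $I$ is a component of $\{w_v>0\}$. A convex envelope is affine on any interval where it lies strictly below the function. So all the $v_i$ are affine on $I$, and $w_v''=1$ there. At a finite endpoint of $I$, both $w_v$ and $w_v'$ vanish. Hence $I$ is a half-line or the whole line, and $w_v\mathbf 1_I$ is convex. Then $v_N+Nw_v\mathbf 1_I$ is a convex minorant of $Nq-\sum_{i<N}v_i$ which exceeds $v_N$ on $I$, a contradiction. □

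When $w_u\neq0$, we use the proximal map of the possibly nonconvex function $w_u$ in place of the resolvent, and we allow the potentials to move.

**Lemma 1.2** (Fenchel-Young inequality with a remainder). *Let $u$ be admissible and $M$-regular, and let $\lambda>0$. For $z\in E$, let $J_\lambda z$ be any minimizer of $q(\cdot-z)+\lambda w_u$. Then, for every $x\in E^N$,*
$$G_u(x)\ge\frac{\|x-\nabla u(J_\lambda\bar x)\|^2}{2M^2(1+\lambda)}.\tag{1.3}$$
*Moreover, the tuple $u^\lambda_i:=\big(\lambda u_i+(q+\lambda w_u)^{**}\big)/(1+\lambda)$ is admissible, and*
$$\frac{\lambda\nabla u(J_\lambda z)+z}{1+\lambda}\in\Gamma_{u^\lambda}\qquad\text{for every }z\in E.\tag{1.4}$$

*Proof.* Minimality gives $q(J_\lambda z-z)\le\lambda w_u(z)$. Put $a:=\|x-\nabla u(\bar x)\|$ and $b:=|\bar x-J_\lambda\bar x|$. By (1.2), $G_u(x)\ge a^2/(2M)+b^2/(2\lambda)$. By the Cauchy-Schwarz inequality,
$$\|x-\nabla u(J_\lambda\bar x)\|^2\le(a+Mb)^2\le 2(M+\lambda M^2)G_u(x),$$
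which gives (1.3).

Admissibility of $u^\lambda$ follows from $(q+\lambda w_u)^{**}\le q+\lambda w_u$. The point $y:=J_\lambda z$ minimizes $(q+\lambda w_u)(y)-z\cdot y$. Hence $q+\lambda w_u$ equals its convex envelope at $y$, and $z$ is a subgradient of this envelope at $y$. Thus $w_{u^\lambda}(y)=0$, and the $i$-th component of the point in (1.4) belongs to $\partial u_i^\lambda(y)$. The mean of this point is $y$, by the first-order condition $y-z+\lambda(y-\nabla\bar u(y))=0$. □

With $\eta=1/(1+\lambda)$, (1.3) and (1.4) give
$$\operatorname{dist}(x,\Gamma_{u^\lambda})\le M\sqrt{2G_u(x)/\eta}+\eta\|x-\bar x\|.\tag{1.5}$$
This is a multi-marginal substitute for the Brøndsted-Rockafellar theorem [4]. Note that the set $\Gamma_{u^\lambda}$ does not depend on $x$.

## 2 Stability of multi-marginal optimal transport

A *plan* is a probability measure $\gamma$ on $E^N$ with finite second moment. Let $\Pi(\gamma)$ be the set of plans having the same $N$ marginals as $\gamma$. We consider the cost $\frac12\|x-\bar x\|^2$ of Gangbo and Święch [8], whose minimization is equivalent to the Wasserstein barycenter problem of Agueh and Carlier [1]. Set
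$$\sigma(\gamma)^2:=\int\|x-\bar x\|^2d\gamma,\qquad
\mathcal D(\gamma):=\tfrac12\sigma(\gamma)^2-\min_{\gamma'\in\Pi(\gamma)}\tfrac12\sigma(\gamma')^2=\max_{\gamma'\in\Pi(\gamma)}\int q(\bar x)\,d(\gamma'-\gamma).$$
Let $\mathcal O:=\{\mathcal D=0\}$ be the set of plans which are optimal for their own marginals. Distances between plans are $W_2$ distances for the norm $\|\cdot\|$.

Kantorovich duality, with attainment [9, 1], provides integrable functions $g_i$ such that $\frac1N\sum_i g_i(x_i)-q(\bar x)$ is nonnegative and has $\gamma$-integral $\mathcal D(\gamma)$. The tuple $(g_i^*)_i$ is admissible, so
$$\mathcal D(\gamma)=\min_{u\text{ admissible}}\int G_u\,d\gamma.\tag{2.1}$$
In particular, $\mathcal O$ consists of the plans carried by a contact set. Let $\mathcal D_M(\gamma)$ be the infimum in (2.1) restricted to $M$-regular tuples. Then $\mathcal D_M\ge\mathcal D$, and $\mathcal D_N=\mathcal D$ by Lemma 1.1.

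For $N=2$, Proposition 2.2 of [5] implies $\operatorname{dist}(\gamma,\mathcal O)\le C\sqrt{\mathcal D(\gamma)}$ with no assumption on the marginals. This is a backward error estimate: an approximate solution is close to an exact solution of a nearby problem. Estimates for the distance to a solution of the original problem do require assumptions on the marginals. See Ford [7] for two marginals, and Carlier, Delalande and Mérigot [6] for barycenters. For $N$ marginals we have the following bound.

**Theorem 2.1.** *For all $N\geq2$, $d\geq1$, $M\ge1$ and every plan $\gamma$ on $(\mathbb R^d)^N$,*
$$\operatorname{dist}(\gamma,\mathcal O)\le3\big(M^2\sigma(\gamma)\,\mathcal D_M(\gamma)\big)^{1/3}.$$
*In particular, $\operatorname{dist}(\gamma,\mathcal O)\le3\big(N^2\sigma(\gamma)\,\mathcal D(\gamma)\big)^{1/3}$.*

*Proof.* Let $\varepsilon>\mathcal D_M(\gamma)$ and $\sigma:=\sigma(\gamma)$. If $M^2\varepsilon\ge\sigma^2$, use the image of $\gamma$ under $x\mapsto\bar x$. It has zero cost, and its distance to $\gamma$ is at most $\sigma\le(M^2\sigma\varepsilon)^{1/3}$.

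Otherwise, choose an admissible $M$-regular $u$ with $\int G_u\,d\gamma\le\varepsilon$, and take $\eta=(M^2\varepsilon/\sigma^2)^{1/3}<1$. Push $\gamma$ forward by a Borel nearest-point projection onto $\Gamma_{u^\lambda}$. The image belongs to $\mathcal O$. By (1.5), its distance to $\gamma$ is at most
$$M\sqrt{2\varepsilon/\eta}+\eta\sigma=(1+\sqrt2)(M^2\sigma\varepsilon)^{1/3}.\qquad□$$

One might expect the cube root to be an artifact of the proof. Our main result, proved in Section 4, is that it cannot be improved uniformly in $N$, even if the constant may depend arbitrarily on $d$ and $M$.

**Theorem 2.2.** *Let $d\ge7$ and $\alpha>\frac{d+8}{3d+4}$. There is a sequence of plans $\gamma_s$ on $(\mathbb R^d)^{N_s}$, with $N_s\to\infty$ and all marginals in the unit ball, such that*
$$\mathcal D_{2d}(\gamma_s)\to0,\qquad \frac{\operatorname{dist}(\gamma_s,\mathcal O)}{\mathcal D_{2d}(\gamma_s)^\alpha}\to\infty .$$
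*Thus no exponent larger than $1/3$ is valid in every finite dimension with a constant independent of $N$.*

For a fixed number of marginals, we can say exactly when the square root survives.

**Theorem 2.3.** *Let $E$ be a separable Hilbert space.*

1. *If $N=2$, $\dim E=1$ or $\dim E=\infty$, then $\operatorname{dist}(\gamma,\mathcal O)\le\sqrt{2N\mathcal D(\gamma)}$ for every plan $\gamma$.*
2. *If $N\ge3$ and $2\le\dim E<\infty$, there are a constant $C$ and finitely supported plans $\gamma_n$, with marginals in the unit ball, such that for all large $n$*
$$\mathcal D(\gamma_n)\le Cn^{-5},\qquad \operatorname{dist}(\gamma_n,\mathcal O)\ge n^{-2}/C .$$

*Proof of part 1.* In finite dimension, Lemma 1.1 gives an $N$-regular minimizer $u$ in (2.1) with $w_u=0$. Then $\nabla u(\bar x)\in\Gamma_u$ for all $x$, and (1.2) gives the claim.

Let $\dim E=\infty$. Both sides are continuous in $W_2$ (for $\mathcal D$, by gluing), so we may assume that $\gamma$ has finitely many atoms $x^k$. Linear programming duality gives $G(x)=\frac1N\sum_ig_i(x_i)-q(\bar x)\ge0$ on the product of the supports of the marginals, with $\int G\,d\gamma=\mathcal D(\gamma)$. Choose orthonormal vectors $e_k$ orthogonal to all these supports, and set
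$$t_k:=\sqrt{2NG(x^k)},\qquad \tilde x_i^k:=x_i^k+t_ke_k,\qquad \tilde g_i(\tilde x^k_i):=g_i(x_i^k)+\tfrac12t_k^2-G(x^k).$$
If the index $k$ occurs with frequency $m_k$ among $k_1,\dots,k_N$, the new gap at $(\tilde x_i^{k_i})_i$ is
$$G\big((x_i^{k_i})_i\big)+\sum_km_k\big(N(1-m_k)-1\big)G(x^k).$$
It vanishes when all the indices agree. Otherwise every $m_k\le1-1/N$, and it is nonnegative. So moving each $x^k$ to $\tilde x^k$ produces an optimal plan, at distance at most $\sqrt{2N\mathcal D(\gamma)}$. □

Part 2 is proved in Section 3.

*Remark 2.4.* For fixed $N\ge3$ and $2\le d<\infty$, Theorems 2.1 and 2.3 place the best exponent for plans with marginals in the unit ball in $[1/3,2/5]$. We do not determine it. The examples of Theorem 2.2 use a growing number of marginals.

## 3 Connection with Minty's theorem

For $K\subset\{1,\dots,N\}$, write $x_K:=\sum_{i\in K}x_i$, and let $Sx:=\sum_ix_i$. A set $\Gamma\subset E^N$ is *$c$-monotone* if
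$$(x_K-x'_K)\cdot(x_{K^c}-x'_{K^c})\ge0\qquad\text{for all }x,x'\in\Gamma\text{ and all }K.\tag{3.1}$$
Contact sets have this property, as one sees by exchanging the components in $K$ and using $G_u\ge0$. Taking $K=\{i\}$, it implies
$$(x_i-x_i')\cdot(Sx-Sx')\ge|x_i-x_i'|^2\geq0.\tag{3.2}$$

For $N=2$, Minty's theorem says that a monotone set is maximal if and only if $S(\Gamma)=E$. For general $N$, Bartz, Bauschke, Phan and Wang [2] proved that $S(\Gamma)=E$ implies maximality, and left the converse open. Lim [11] found mutually conjugate triples in the plane whose contact sets are not maximal. The following example shows that passing to a maximal extension need not restore surjectivity.

**Proposition 3.1.** *Let $N\ge3$, and let $E$ be a separable Hilbert space of dimension at least two. There is an optimal plan with six atoms such that $0\notin S(\Gamma)$ for every $c$-monotone set $\Gamma$ containing its support. In particular, there are maximal $c$-monotone sets with $S(\Gamma)\ne E$.*

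*Proof.* Take unit vectors with $v_1+v_2+v_3=0$. For $t\in\mathbb R^3$, let $X(t):=(t_1v_1,t_2v_2,t_3v_3,0,\dots,0)$. At $x=X(t)$,
$$\frac14\sum_it_i^2-\sum_{i<j}x_i\cdot x_j=\frac14(t_1+t_2+t_3)^2.\tag{3.3}$$
Consider the six points $X(\pm t^k)$, where
$$t^1=(0,1,-1),\qquad t^2=(-3,0,3),\qquad t^3=(9,-9,0).$$
Among all recombinations of their components, (3.3) vanishes only at these six points and at the origin.

Add $(p,-p,0,\dots,0)$ to the two points $X(\pm t^1)$, where $p\ne0$ is small. This changes (3.3) by $O(|p|)$, and we correct the potentials $t_i^2/4$ as follows. First raise the potential of the first component $p$ by $O(|p|)$, so that the gap at $(p,0,\dots,0)$ is nonnegative. Each of the six points has a component with $t_i\ne0$, which it shares with none of the other five. Adjust the potential there by $O(|p|)$, so that the gap at that point vanishes. All remaining gaps stay positive. Hence the uniform measure on the six perturbed points is optimal.

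Suppose that $x\in\Gamma$ and $Sx=0$. The two points associated with $\pm t^k$ have opposite sums and the same $k$-th component $p_k$, where $p_1=p$ and $p_2=p_3=0$. Adding the two corresponding inequalities (3.2) gives $x_k=p_k$. In the same way, $x_i=0$ for $i>3$. Then $Sx=p\neq0$, a contradiction. Maximal extensions exist by Zorn's lemma. □

This does not yet rule out a square-root estimate, because the nearby optimal plan is free to use different potentials. We therefore need a violation of (3.1) which no small perturbation can repair. We obtain it by repeating a small violation many times along lines on which one component is constant. Monotonicity then forces the perturbation to be almost rigid near most of the copies.

*Proof of Theorem 2.3, part 2.* Implicit constants depend only on $N$ and $d$. Let $e_1,\dots,e_d$ be an orthonormal basis, $h:=1/n$ and $\kappa:=\sqrt{1+h^2}$.

**Step 1: the plan.** For $a,b\in\mathbb Z$ and $y\perp e_1$, set
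$$X(a,b,y):=\big(a(\kappa e_1-he_2),\ b(\kappa e_1+he_2),\ y,\ 0,\dots,0\big).$$
Write $m=b-a$ and $t=y\cdot e_2$, and let $\Theta(t):=\max_{l\in\mathbb Z}(hlt-l^2/2)$. At $x=X(a,b,y)$ we have $\sum_{i<j}x_i\cdot x_j=ab+hmt$. Therefore
$$H(x):=\frac{a^2}2+\frac{b^2}2+\Theta(t)-\sum_{i<j}x_i\cdot x_j=\frac{m^2}2-hmt+\Theta(t)\ge0 .$$
Let $I$ be the set of $\omega=(a,j,l_3,\dots,l_d)\in\mathbb Z^d$ with $|a|\le n^2$ and $|j|,|l_r|\le n$. Define
$$y_\omega:=n(j+\tfrac12)e_2+n\sum_{r\ge3}l_re_r,$$
$$P_\omega:=X(a,a+j+1,y_\omega-e_2),\qquad Q_\omega:=X(a,a+j,y_\omega+e_2).$$
A direct computation gives $H(P_\omega)=H(Q_\omega)=h$. The uniform measure $\gamma$ on these points thus satisfies $\mathcal D(\gamma)\le h/N^2$, and its marginals lie in a ball of radius $O(n^2)$. It suffices to bound $\operatorname{dist}(\gamma,\mathcal O)$ below by a positive constant, and then to dilate by a factor of order $n^{-2}$.

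Suppose that $\operatorname{dist}(\gamma,\mathcal O)<\delta$, where $\delta$ is small and fixed and $n$ is large. Then some $c$-monotone set contains points $P_\omega+\xi^P(\omega)$ and $Q_\omega+\xi^Q(\omega)$ such that $\rho:=\|\xi^P\|+\|\xi^Q\|$ has mean square $O(\delta^2)$ on $I$. Put $\zeta:=\xi^P-\xi^Q$, and note that
$$P_\omega-Q_\omega=(0,\ \kappa e_1+he_2,\ -2e_2,\ 0,\dots,0).\tag{3.4}$$

**Step 2: rigidity.** Each translation $\omega\mapsto\omega+\tau$ in the following table adds the vector $V$ to $SP_\omega$ and $SQ_\omega$. For the listed indices $i$, it leaves the $i$-th components unchanged, and $V\perp(P_\omega-Q_\omega)_i$.

| translation $\tau$ | vector $V$ | indices |
|---|---|---|
| $j\mapsto j+1$ | $\kappa e_1+(n+h)e_2$ | $i=1$ and $i\ge4$ |
| $(a,j)\mapsto(a-1,j+1)$ | $-\kappa e_1+(n+h)e_2$ | $i=2$ |
| $a\mapsto a+n$ | $2n\kappa e_1$ | $i=3$ |
| $l_r\mapsto l_r+1$ | $ne_r$ | $i\ne3$ |

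Fix one such $(\tau,V,i)$, and let $k:=\lceil\delta^{-1/2}\rceil$. For $A,B\in\{P,Q\}$, apply (3.2) to the perturbations of $A_{\omega+k\tau}$ and $B_\omega$. Their sums differ by $kV+O(1+\rho(\omega)+\rho(\omega+k\tau))$. Their unperturbed $i$-th components differ by a bounded vector orthogonal to $V$. Hence
$$V\cdot\xi_i^B(\omega)\le V\cdot\xi_i^A(\omega+k\tau)+\frac Ck\big(1+\rho(\omega)^2+\rho(\omega+k\tau)^2\big).$$
Using this at $\omega$ and at $\omega-k\tau$, we get
$$|V\cdot\zeta_i(\omega)|\le V\cdot\big(\xi^P_i(\omega+k\tau)-\xi^P_i(\omega-k\tau)\big)+\frac Ck\Big(1+\sum_{\iota=-1}^1\rho(\omega+\iota k\tau)^2\Big).$$
Multiply by $\chi(a/n^2,j/n,l/n)$, where $\chi\geq0$ is Lipschitz, equal to one on $[-\frac12,\frac12]^d$ and supported in $[-\frac34,\frac34]^d$. Then sum over $\omega$. A translation by $2k\tau$ changes the cutoff by $O(k/n)$, and $|V|=O(n)$. By summation by parts, the first term on the right contributes $O(k\delta|I|)$. The second contributes $O(|I|/k)$. So $|V\cdot\zeta_i|$ has mean $O(\sqrt\delta)$ on the half-size box.

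**Step 3: contradiction.** There is therefore an $\omega$ at which $\rho$ and all the quantities $|V\cdot\zeta_i|$ from the table are $O(\sqrt\delta)$. Write $\zeta':=\sum_{i\ne3}\zeta_i$, and let $\pi$ be the projection onto $e_1^\perp$. At this $\omega$, the table gives
$$|e_1\cdot\zeta_3|+|\pi\zeta'|=O(h\sqrt\delta),\qquad |\zeta_3|+|\zeta'|=O(\sqrt\delta).$$
By (3.1) with $K=\{3\}$ and (3.4),
$$0\le(-2e_2+\zeta_3)\cdot(\kappa e_1+he_2+\zeta')=h\big(-2+O(\sqrt\delta)\big).$$
This is impossible for small $\delta$. □

## 4 Optimality of the exponent 1/3

We now prove Theorem 2.2. Each potential will depend on a single coordinate and carry an oscillation of size one. The oscillations have random directions and phases, so their average, and hence the gap, is small. We show that a small perturbation cannot cancel this average, even at a well-spread set of points of its own choosing.

Implicit constants depend only on $d$. For a large integer $s$, set
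$$n:=s^d,\quad N:=dn,\quad L:=\log n,\quad T:=n^{-1/2},\quad\Lambda:=s\lceil\sqrt n\rceil,\quad\Omega_t:=[-t\Lambda,t\Lambda]^d .$$
Fix a smooth radial probability density $\kappa$ supported in the unit ball. For a unit vector $\theta$, let $\pi_\theta$ be the projection onto $\theta^\perp$, and let $K_\theta$ be the image of $\kappa$ under $s\pi_\theta$. Define $\Phi_\theta(z)\in L^2(\mathbb R^d;\mathbb C)$ by
$$\Phi_\theta(z)(\xi):=s^{d/2-1}\,\hat\kappa(s\pi_\theta\xi)\,\frac{e^{-\mathrm i\xi\cdot z}-1}{|\xi|}.$$
We have $|e^{-\mathrm i\xi\cdot z}-e^{-\mathrm i\xi\cdot z'}|/|\xi|\le\min(|z-z'|,2/|\xi\cdot\theta|)$. Integrating separately along $\theta$ and $\theta^\perp$ gives
$$\|\Phi_\theta(z)-\Phi_\theta(z')\|_{L^2}^2\lesssim|z-z'|/s.\tag{4.1}$$
For a compactly supported signed measure $\tau$, let $R_\tau(\theta):=\|\int\Phi_\theta\,d\tau\|_{L^2}$. If $\tau$ has total mass zero, then
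$$R_\tau(\theta)^2=s^{d-2}\int|\widehat{K_\theta*\tau}(\xi)|^2\,|\xi|^{-2}\,d\xi ,\tag{4.2}$$
which is invariant under translations of $\tau$.

The next lemma is an upper restricted isometry estimate. Its proof uses Maurey's empirical method [15], as in Rudelson and Vershynin [16].

**Lemma 4.1.** *Let $\theta,\theta_1,\dots,\theta_n$ be independent and uniform on the sphere. With probability tending to one, every signed measure $\tau$ on $[0,s]^d$ of total variation at most one satisfies*
$$\frac1n\sum_jR_\tau(\theta_j)^2\lesssim\mathbb E_\theta R_\tau(\theta)^2+\frac{L^3}n .$$

*Proof.* By (4.1), $R_\tau\lesssim1$, and moving $\tau$ to a grid of mesh $s/n$ changes $R_\tau$ by $O(n^{-1/2})$. So we may assume that $\tau$ is carried by this grid. Let $\mathcal A$ consist of $0$ and the measures $\pm\delta_z$ with $z$ in the grid.

For dyadic $\beta\in[n^{-1/2},1]$, let $\mathcal T_\beta$ be the set of averages of $k:=\lceil A\beta^{-2}L\rceil$ elements of $\mathcal A$, where $A$ is a large constant. Then $\log|\mathcal T_\beta|\lesssim\beta^{-2}L^2$. A binomial variable with mean $\mu$ exceeds $2\mu+t$ with probability at most $e^{-t}$. By a union bound, with probability tending to one,
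$$\#\{j:R_{\tau'}(\theta_j)\ge2\beta\}\le2n\,\mathbb P_\theta(R_{\tau'}\ge2\beta)+C\beta^{-2}L^2$$
for all $\beta$ and all $\tau'\in\mathcal T_\beta$. Fix directions for which this holds.

The measure $\tau$ is the mean of a random element of $\mathcal A$. Let $\tau'$ be the average of $k$ independent copies. For each fixed direction, $R_{\tau'-\tau}$ has mean $O(k^{-1/2})$. By the bounded differences inequality, it exceeds $\beta$ with probability at most $n^{-2}$, if $A$ is large. So there is a $\tau'\in\mathcal T_\beta$ with $|R_{\tau'}-R_\tau|\le\beta$ at every $\theta_j$, and also outside a set of directions of measure $2n^{-2}$. It follows that
$$\#\{j:R_\tau(\theta_j)\ge3\beta\}\le2n\,\mathbb P_\theta(R_\tau\ge\beta)+C'\beta^{-2}L^2 .$$
Multiply by $\beta^2/n$ and sum over the $O(L)$ values of $\beta$. □

Take $n$ independent uniformly distributed orthonormal bases, and apply Lemma 4.1 to their first vectors, to their second vectors, and so on. We obtain unit vectors $\theta_1,\dots,\theta_N$, fixed from now on, for which the estimate of the lemma holds with the average over all $N$ directions, and
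$$\frac dN\sum_i(\theta_i\cdot z)^2=|z|^2.\tag{4.3}$$
Partition $\Omega_1$ into unit cubes $Q$, taken closed, with centers $z_Q$. Let $\mathcal P$ be the space of polynomials of degree at most $d+1$.

**Lemma 4.2.** *Let $\psi_1,\dots,\psi_N$ be locally Lipschitz functions with*
$$\frac1N\sum_i\int_{\Omega_2}|\nabla\psi_i|^2\lesssim\delta^2\Lambda^d.\tag{4.4}$$
*Set $\Psi:=\frac1N\sum_iK_{\theta_i}*\psi_i$ and $a_Q:=\min_{P\in\mathcal P}\sup_Q|\Psi-P|$. Then the mean of $a_Q$ over the cubes of $\Omega_1$ is $O(\delta sL^{3/2}T)$.*

*Proof.* By the Hahn-Banach theorem, there is a signed measure $\tau_Q$ on $Q$, of total variation at most one, which annihilates $\mathcal P$ and satisfies $\int\Psi\,d\tau_Q=a_Q$. Group the cubes into blocks of side $s$. Fix a block $B$, and put $\tau:=\frac1n\sum_{Q\subset B}\tau_Q$.

Since $\hat\kappa$ decays rapidly, $\mathbb E_\theta|\hat\kappa(s\pi_\theta\xi)|^2\lesssim(s|\xi|)^{1-d}$. Moreover, $\int(1-\cos\xi\cdot z)|\xi|^{-d-1}d\xi=c_d|z|$. Hence (4.2) gives
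$$\mathbb E_\theta R_\tau^2\lesssim\int|\hat\tau(\xi)|^2|\xi|^{-d-1}d\xi=-c_d\iint|z-z'|\,d\tau(z)\,d\tau(z').$$
By Taylor's formula and the vanishing moments of $\tau_Q$,
$$\Big|\iint|z-z'|\,d\tau_Q\,d\tau_{Q'}\Big|\lesssim(1+|z_Q-z_{Q'}|)^{-d-1}.$$
Summing over $Q$ and $Q'$, we find $\mathbb E_\theta R_\tau^2\lesssim1/n$. By the choice of the directions,
$$\frac1N\sum_iR_\tau(\theta_i)^2\lesssim L^3T^2.\tag{4.5}$$

The measure $K_{\theta_i}*\tau$ has mass zero and is supported in the concentric cube $3B$. Subtract from $\psi_i$ its mean on $5B$, and multiply by a cutoff equal to one on $3B$ and supported in $5B$. Plancherel's theorem, (4.2) and Poincaré's inequality then give
$$\Big|\int\psi_i\,d(K_{\theta_i}*\tau)\Big|\lesssim s^{1-d/2}\,\|\nabla\psi_i\|_{L^2(5B)}\,R_\tau(\theta_i).$$
Averaging over $i$ and using (4.5), we obtain
$$\frac1n\sum_{Q\subset B}a_Q=\int\Psi\,d\tau\lesssim sL^{3/2}T\Big(\frac1{Ns^d}\sum_i\int_{5B}|\nabla\psi_i|^2\Big)^{1/2}.$$
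The cubes $5B$ lie in $\Omega_2$ and have bounded overlap. Averaging over the blocks and using (4.4) ends the proof. □

*Proof of Theorem 2.2.*

**Step 1: the plan.** Take independent uniform phases $\varphi_i\in[0,2\pi]$, and set
$$W(z):=\frac dN\sum_i\cos(\theta_i\cdot z+\varphi_i).$$
Both $W$ and $\nabla W$ are $d$-Lipschitz. Hoeffding's inequality on a grid of mesh $T$ shows that, with probability tending to one,
$$|W(z)|+|\nabla W(z)|\lesssim T\sqrt L\qquad\text{for }|z|\le n.\tag{4.6}$$
For each $z$, $\mathbb EW(z)^2=dT^2/2$ and $\mathbb EW(z)^4\lesssim T^4$, so $\mathbb E|W(z)|\gtrsim T$. By the Paley-Zygmund inequality, with probability bounded away from zero,
$$\operatorname*{mean}_{Q\subset\Omega_1}|W(z_Q)|\gtrsim T.\tag{4.7}$$
Fix phases satisfying (4.6) and (4.7).

Let $f_i(t):=d\,\big(t^2/2+\cos(t+\varphi_i)\big)$ for $|t|\le3\sqrt d\,\Lambda$, and extend $f_i$ by its tangent lines. The functions $u_i(z):=f_i(\theta_i\cdot z)$ are convex and form a $2d$-regular tuple. By (4.3), $\bar u\le q+W$ everywhere, with equality on $\Omega_3$. Also $\bar u(z)\lesssim1+\Lambda|z|$ and $\Lambda=o(n)$, so $\bar u(z)\le q(z)$ for $|z|\ge n$.

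By (4.6), subtracting a constant $CT\sqrt L$ from each $u_i$ therefore gives an admissible tuple. Let $\gamma$ be the image under $\nabla u$ of the uniform measure on $\Omega_3$. Its marginals lie in a ball of radius $O(\Lambda)$, and (1.1) gives
$$\mathcal D_{2d}(\gamma)\lesssim T\sqrt L.\tag{4.8}$$
We claim that, for large $s$,
$$\operatorname{dist}(\gamma,\mathcal O)\ge\delta:=s^{-3}.\tag{4.9}$$
Granting this, dilate $\gamma$ by a factor of order $1/\Lambda$. The resulting plan $\gamma_s$ has marginals in the unit ball and satisfies
$$\operatorname{dist}(\gamma_s,\mathcal O)\gtrsim s^{-(d+8)/2},\qquad\mathcal D_{2d}(\gamma_s)\lesssim s^{-(3d+4)/2}\sqrt{\log s},$$
which proves the theorem.

Suppose then that (4.9) fails. There is an admissible $\tilde u$ such that $\operatorname{dist}(\nabla u(z),\Gamma_{\tilde u})$ has mean square at most $\delta^2$ on $\Omega_3$. Let $x(z)$ be a Borel choice of nearest point in $\Gamma_{\tilde u}$, and put
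$$\zeta(z):=x(z)-\nabla u(z),\qquad \rho(z):=\|\zeta(z)\|+\delta,\qquad y(z):=\bar x(z),\qquad\psi_i:=\tilde u_i-u_i .$$
The function $\rho$ is $2d$-Lipschitz and has mean square at most $4\delta^2$ on $\Omega_3$. In particular, $\sup_{\Omega_3}\rho=o(\Lambda)$. Since $d\ge7$, we have $T\sqrt L=o(\delta)$. As $\nabla\bar u(z)=z+\nabla W(z)$, it follows that
$$|y(z)-z|\le\rho(z)\qquad\text{on }\Omega_3.\tag{4.10}$$

**Step 2: the functions $\psi_i$ satisfy (4.4).** Let $\mathcal M$ be the Hardy-Littlewood maximal operator, acting on functions extended by zero outside $\Omega_3$. Let $z\in\Omega_2$ be a point where $\psi_i$ has a nonzero gradient, and let $e$ be the direction of this gradient. Put $r:=16\cdot8^d\,\mathcal M\rho(z)$. Since $r=o(\Lambda)$, the ball $B(z,2r)$ lies in $\Omega_3$.

Markov's inequality on $B(z+re,r/4)$ gives a point $z'$ of this ball with
$$\rho(z')\le r/4,\qquad|\zeta_i(z')|\lesssim\mathcal M|\zeta_i|(z).$$
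By (4.10), $|y(z')-z-re|\le r/2$. Since $x_i(z')\in\partial\tilde u_i(y(z'))$, monotonicity of $\partial\tilde u_i$ gives
$$\nabla\psi_i(z)\cdot(y(z')-z)\le\big(x_i(z')-\nabla u_i(z)\big)\cdot(y(z')-z).$$
Consequently,
$$|\nabla\psi_i(z)|\le3\,|x_i(z')-\nabla u_i(z)|\lesssim\mathcal M|\zeta_i|(z)+\mathcal M\rho(z).$$
The $L^2$ maximal inequality now yields (4.4).

**Step 3: smoothing across the directions $\theta_i$.** Let $\Psi$ be as in Lemma 4.2. The function $u_i$ is invariant under translations in $\theta_i^\perp$, and $\tilde u_i$ is convex. By Jensen's inequality, $K_{\theta_i}*\psi_i\ge\psi_i$. Thus $H:=\Psi-\bar\psi\ge0$.

Take a cutoff $\chi\geq0$, equal to one on $\Omega_1$ and supported in $\Omega_{3/2}$, with $|\nabla\chi|\lesssim1/\Lambda$. Since $K_{\theta_i}$ is symmetric and supported in the ball of radius $s$,
$$\begin{aligned}\int\chi\,(K_{\theta_i}*\psi_i-\psi_i)&=-\frac12\iint\big(\chi(z+v)-\chi(z)\big)\big(\psi_i(z+v)-\psi_i(z)\big)\,dz\,dK_{\theta_i}(v)\\&\lesssim\frac{s^2}\Lambda\int_{\Omega_2}|\nabla\psi_i| .\end{aligned}$$
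By (4.4), the mean of $H$ on $\Omega_1$ is $O(\delta s^2/\Lambda)=O(T/s^2)$.

On $\Omega_3$ we have $W+\bar\psi=-w_{\tilde u}$, which is nonpositive and vanishes at the points $y(z)$. Therefore
$$W+\Psi\le H\ \text{ on }\Omega_1,\qquad W+\Psi\ge0\ \text{ at every point }y(z)\in\Omega_1.\tag{4.11}$$

**Step 4: on most cubes, $W$ is almost a polynomial.** Call $Q$ *good* if
$$a_Q+\int_QH\le T/s\qquad\text{and}\qquad\sup_Q\rho\le1/L .$$
By Lemma 4.2 and Step 3, the first condition fails on a proportion $O(L^{3/2}/s)$ of the cubes. If the second fails, then $\int_Q\rho^2\gtrsim L^{-d-2}$, because $\rho$ is Lipschitz. So it fails on a proportion $O(\delta^2L^{d+2})$. In total, the proportion of bad cubes is $O(L^{3/2}/s)$.

Let $Q$ be good, let $P\in\mathcal P$ attain $a_Q$, and put $U:=W+P$. By (4.11), $\int_QU_+\le T/s$. Moreover, $U\ge-T/s$ at the points $y(z)$ lying in $Q$, and these are $O(1/L)$-dense in $Q$ by (4.10). Equivalence of norms on $\mathcal P$ and (4.6) give
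$$\sup_Q|\nabla U|\lesssim T\sqrt L+\|U\|_{L^1(Q)} .$$
Bounding the positive and negative parts of $U$ separately, we get
$$\|U\|_{L^1(Q)}\le\frac{2T}s+\frac CL\big(T\sqrt L+\|U\|_{L^1(Q)}\big).$$
For large $s$, this means that
$$\|W+P\|_{L^1(Q)}\lesssim T/\sqrt L.\tag{4.12}$$

**Step 5: contradiction.** Let $\phi$ be a fixed smooth radial probability density supported in the ball of radius $1/4$, and put $\phi_Q:=\phi(\cdot-z_Q)$. All frequencies of $W$ have length one. Hence $\Delta W=-W$, and $\int W\phi_Q=cW(z_Q)$ with a constant $c>0$. Since $\Delta^dP=0$ for $P\in\mathcal P$, (4.12) gives on every good cube
$$c\,|W(z_Q)|=\Big|\int(W+P)\,\Delta^d\phi_Q\Big|\lesssim T/\sqrt L .$$
On bad cubes we use (4.6). Altogether,
$$\operatorname*{mean}_{Q\subset\Omega_1}|W(z_Q)|\lesssim\frac T{\sqrt L}+\frac{TL^2}s=o(T).$$
This contradicts (4.7), and proves (4.9). □

## References

[1] M. Agueh and G. Carlier. Barycenters in the Wasserstein space. *SIAM J. Math. Anal.*, 43(2):904–924, 2011.

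[2] S. Bartz, H. H. Bauschke, H. M. Phan, and X. Wang. Multi-marginal maximal monotonicity and convex analysis. *Math. Program.*, 185:385–408, 2021.

[3] H. H. Bauschke, S. Singh, and X. Wang. On Carlier's inequality. arXiv:2206.14872, 2022.

[4] A. Brøndsted and R. T. Rockafellar. On the subdifferentiability of convex functions. *Proc. Amer. Math. Soc.*, 16:605–611, 1965.

[5] G. Carlier. Fenchel-Young inequality with a remainder and applications to convex duality and optimal transport. hal-03614052v1, 2022.

[6] G. Carlier, A. Delalande, and Q. Mérigot. Quantitative stability of barycenters in the Wasserstein space. *Probab. Theory Related Fields*, 188:1257–1286, 2024.

[7] W. Ford. Quantitative stability, coercivity and uniqueness of optimal transport plans. arXiv:2609.35574, 2026.

[8] W. Gangbo and A. Święch. Optimal maps for the multidimensional Monge-Kantorovich problem. *Comm. Pure Appl. Math.*, 51(1):23–45, 1998.

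[9] H. G. Kellerer. Duality theorems for marginal problems. *Z. Wahrsch. Verw. Gebiete*, 67(4):399–432, 1984.

[10] W. Li and R. H. Nochetto. Quantitative stability and error estimates for optimal transport plans. *IMA J. Numer. Anal.*, 41(3):1941–1965, 2021.

[11] T. Lim. Maximal monotonicity and cyclic involutivity of multiconjugate convex functions. *SIAM J. Optim.*, 33, 2023.

[12] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 29:341–346, 1962.

[13] L. Nenna and P. Pegon. Convergence rate of entropy-regularized multi-marginal optimal transport costs. arXiv:2307.03023, 2023.

[14] B. Pass. On the local structure of optimal measures in the multi-marginal optimal transportation problem. *Calc. Var. Partial Differential Equations*, 43:529–536, 2012.

[15] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5, École Polytechnique, 1981.

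[16] M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 61(8):1025–1045, 2008.
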